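# The Candy Model: Convergence Rates of Surface Order for the Metropolis–Hastings Sampler

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Van Lieshout and Stoica proved that the Metropolis–Hastings sampler for the Candy model is geometrically ergodic, without giving a rate. We bound the rate for all parameter values and all compact windows, assuming that the birth and death proposals dominate a fixed multiple of the uniform ones. In a window of area $v$ and width $w$, the relaxation time is at most $C(1+v)\exp(C\min\{w,\sqrt v\})$. If the proposal densities for modifying a segment are bounded, a rate of this order holds from every initial configuration. The factor $v$ is necessary for all parameter values. The order of the exponent is attained, for an open set of parameter values, on windows that are unions of small discs.

*2000 Mathematics Subject Classification:* 60G55, 60J05, 65C40.

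*Keywords and Phrases:* Candy model, geometric ergodicity, Markov marked point process, Metropolis–Hastings algorithm, Peierls argument, spectral gap.

## 1. SET-UP AND NOTATION

The Candy model [17] is a process of interacting line segments, designed as a prior for linear networks in images. Van Lieshout and Stoica [13, Theorem 3] showed that the kernel $P$ of their Metropolis–Hastings sampler converges geometrically to the law $\Pi$ of the model:
$$\|P^t(\mathbf s,\cdot)-\Pi\|_{TV}\le c(\mathbf s)\rho^t \tag{1.1}$$
for some $\rho<1$ and some $\Pi$-integrable $c$. Their proof regenerates at the empty configuration, whose probability is exponentially small in the area of the window. In this paper we show that, for proposals with a uniform component, the square root of the area suffices in the exponent, however strong the interaction.

Let $K\subset\mathbb R^2$ be compact with area $\nu(K)>0$, and let $w(K)$ be the least width of a straight strip containing $K$. A segment $\eta=(k,l,\theta)\in K\times[l_{\min},l_{\max}]\times[0,\pi)$ is given by its midpoint, length and orientation, where $0<l_{\min}<l_{\max}$. Let $\sigma$ be the product of $\nu$ and the uniform laws of $l$ and $\theta$. A configuration $\mathbf s$ is a finite multiset of $n(\mathbf s)$ segments, and sums over $\eta\in\mathbf s$ count multiplicities. On configurations, put $\mathcal L_\sigma=\sum_{n\ge0}\sigma^{\otimes n}/n!$.

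The Candy law is $\Pi=Z^{-1}p\,\mathcal L_\sigma$, where $Z$ is the normalizing constant and
$$p(\mathbf s)=\gamma_1^{n_f(\mathbf s)}\gamma_2^{n_s(\mathbf s)}\gamma_3^{n_r(\mathbf s)}\gamma_4^{n_o(\mathbf s)}\prod_{(k,l,\theta)\in\mathbf s}\beta h(l),\qquad h(l)=e^{(l-l_{\max})/l_{\max}}. \tag{1.2}$$
Here $\beta>0$ and $\gamma_i\in(0,1)$. The four statistics are recalled in section 2.1. Note that $\Pi(\{\emptyset\})=1/Z\ge e^{-\beta\nu(K)}$. We write $X$ for a random configuration, and take $\|\cdot\|_{TV}$ to be the supremum over events.

The paper is organized as follows. Section 2 establishes a Poincaré inequality for $\Pi$. Section 3 reviews the sampler and earlier work, and proves the main result, theorem 1. It says that
$$\frac1{1-\rho}\le C\,(1+\nu(K))\exp\Big[C\min\big\{w(K),\sqrt{\nu(K)}\big\}\Big]$$
can be achieved in (1.1) when births and deaths have a uniform component and the other proposal densities are bounded. Section 4 gives examples showing that neither factor can be improved in general, and that the hypotheses of [13] alone imply no such bound.

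## 2. THE CANDY MODEL: POINCARÉ INEQUALITIES

### 2.1 Model specification

Fix $r_c\in(0,l_{\min})$ and $\delta_{\min},\tau_{\max}>0$. An endpoint is *connected* if it lies within $r_c$ of an endpoint of another segment. The statistics in (1.2) are as follows.

- $n_f$ and $n_s$ count the segments with no connected endpoint and with exactly one, respectively.
- $n_r$ counts the pairs $x\sim_r y$, meaning that $\|k_x-k_y\|\le\frac12\max\{l_x,l_y\}$ and $\big||\theta_x-\theta_y|-\pi/2\big|>\delta_{\min}$.
- $n_o$ counts the pairs with $\|k_x-k_y\|>\frac12\max\{l_x,l_y\}$ that meet at an angle larger than $\tau_{\max}$, and in which one segment has exactly one endpoint in the influence zone of the other. The influence zone consists of the two discs of radius $l/4$ around the endpoints.

Write $\lambda^*(\eta;\mathbf s)=p(\mathbf s\cup\{\eta\})/p(\mathbf s)$. We use two facts from [13, Lemma 3 and section 2.3].

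**(S)** $\lambda^*(\eta;\mathbf s)\le\lambda:=\beta(\gamma_1\gamma_2)^{-12}$.

**(M)** $\lambda^*(\eta;\mathbf s)$ depends only on $\eta$ and on the segments whose midpoints lie within $R:=2(l_{\max}+r_c)$ of that of $\eta$.

We also use the Georgii–Nguyen–Zessin formula, which is immediate from the form of $\mathcal L_\sigma$:
$$E\sum_{\eta\in X}F(\eta,X\setminus\{\eta\})=E\int F(\eta,X)\lambda^*(\eta;X)\,d\sigma(\eta),\qquad F\ge0. \tag{2.1}$$

For a Borel set $A\subseteq K$, let $X_A$ consist of the segments with midpoint in $A$, and call $A$ *vacant* if $X_A=\emptyset$. Given $X_{K\setminus A}=\mathbf y$, the law $\Pi_A^{\mathbf y}$ of $X_A$ has density proportional to $p(\mathbf y\cup\cdot)$. It inherits (S), (M) and (2.1). With expectations taken under the law at hand, put
$$\nabla_\eta f(\mathbf s)=f(\mathbf s)-f(\mathbf s\setminus\{\eta\}),\qquad \mathcal E_A(f)=E\sum_{\eta\in X_A}(\nabla_\eta f(X))^2 .$$
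Let $T(A)$ be the least constant $T\ge1$ such that $\operatorname{Var}f\le T\mathcal E_A(f)$ under every $\Pi_A^{\mathbf y}$, for all bounded $f$.

### 2.2 Vacant slabs

**Lemma 1.** *Under $\Pi_A^{\mathbf y}$, the set $A$ is vacant with probability at least $e^{-\lambda\nu(A)}$, and*
$$E(f(X)-f(\emptyset))^2\le e^{\lambda\nu(A)}\mathcal E_A(f).$$
*In particular, $T(A)\le e^{\lambda\nu(A)}$.*

**Proof:** Let $j$ be the density of $\Pi_A^{\mathbf y}$. By (S), $j(x_1,\dots,x_n)\le\lambda^{n-i}j(x_1,\dots,x_i)$. The case $i=0$ gives the first claim.

Put $\Delta_i=f(\{x_1,\dots,x_i\})-f(\{x_1,\dots,x_{i-1}\})$. Since $(\sum_{i\le n}\Delta_i)^2\le n\sum_{i\le n}\Delta_i^2$,
$$E(f(X)-f(\emptyset))^2\le\sum_{i\ge1}\int j\,\Delta_i^2\,d\sigma^{\otimes i}\ \sum_{n\ge i}\frac{(\lambda\nu(A))^{n-i}}{(n-1)!}.$$
The inner sum is at most $e^{\lambda\nu(A)}/(i-1)!$, whereas $\mathcal E_A(f)=\sum_i\int j\Delta_i^2\,d\sigma^{\otimes i}/(i-1)!$. □

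A *slab* of $A$ is the part of $A$ on which the first coordinate lies in a half-open interval of length $R$. The orthogonal coordinate system may be chosen freely.

**Lemma 2.** *Let $M$ be a slab of $A$ with $e^{-\lambda\nu(M)}\ge\epsilon$, and let $A_-$, $A_+$ be the parts of $A$ on its two sides. Put $O=\{X_M=\emptyset\}$. Under $\Pi_A^{\mathbf y}$:*

*(i) $\Pr(F_-\cap O\cap F_+)\ge\epsilon^2\Pr(F_-)\Pr(F_+)$ for all events $F_\pm$ determined by $X_{A_\pm}$;*

*(ii) a function of $X_{A_-}$ and a function of $X_{A_+}$ have correlation at most $1-\epsilon$.*

**Proof:** By lemma 1, $\Pr(O\mid X_{A\setminus M})\ge\epsilon$. By (M), $X_{A_-}$ and $X_{A_+}$ are independent given $O$. Hence the probability in (i) equals $\Pr(F_-\cap O)\Pr(F_+\cap O)/\Pr(O)$, and (i) follows.

For (ii), let $f_\pm$ be functions of $X_{A_\pm}$ with mean $0$ and variance $1$, and put $m_\pm=E[f_\pm\mid O]$. By conditional independence,
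$$2-2Ef_-f_+\ge E[1_O(f_--f_+)^2]\ge\sum_\pm E[1_O(f_\pm-m_\pm)^2]\ge2\epsilon. \qquad\square$$

**Lemma 3.** *Let $M$ be the union of $2k-1$ consecutive slabs $M_i$ of $A$, each with $e^{-\lambda\nu(M_i)}\ge\epsilon$. Let $A_-$, $A_+$ be the parts of $A$ on its two sides. Under $\Pi_A^{\mathbf y}$,*
$$\operatorname{Var}f\le\frac{\max\{T(A_-\cup M),T(M\cup A_+)\}}{1-(1-\epsilon)^k}\,\big(\mathcal E_A(f)+\mathcal E_M(f)\big).$$

**Proof:** Take a centered function of $X_{A_+}$ and condition on everything to the left of $M_{2k-1}$. By lemma 2(ii), its $L^2$ norm shrinks by a factor $1-\epsilon$. By (M), the result is a function of $X_{M_{2k-2}}$, so we may repeat the step with $M_{2k-3}$, and so on. Thus functions of $X_{A_-}$ and of $X_{A_+}$ have correlation at most $\varrho=(1-\epsilon)^k$.

Let $Ef=0$, $f_\pm=E[f\mid X_{A_\pm}]$ and $S=\|f_-\|^2+\|f_+\|^2$. Then
$$S=\langle f,f_-+f_+\rangle\le\|f\|\sqrt{(1+\varrho)S},$$
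so $S\le(1+\varrho)\|f\|^2$. Therefore
$$(1-\varrho)\operatorname{Var}f\le E\operatorname{Var}(f\mid X_{A_+})+E\operatorname{Var}(f\mid X_{A_-}).$$
Apply the definition of $T$ to both terms, and use $\mathcal E_{A_-\cup M}+\mathcal E_{M\cup A_+}=\mathcal E_A+\mathcal E_M$. □

### 2.3 Bounds in terms of area and width

The next proof adapts three devices: recursion along geometric separators [15], canonical paths [8] swept across the window as for lattice systems [14, 16], and bisection with averaging over the overlap [2, 14]. Keeping the front of the sweep vacant takes the place of the bounded spins of a lattice system.

**Proposition 1.** *For every compact $K$,*
$$\log T(K)\le\min\Big\{2\lambda R^2+16(3\lambda R+R^{-1})\sqrt{\nu(K)},\ \ 33+5\lambda R\,w(K)\Big\}.$$

**Proof:** *Area.* Let $A\subseteq K$ have area $v>2R^2$. For each coordinate, choose an interval that leaves area $v/8$ of $A$ on either side. The product of the two intervals has area at least $v/2$, so one of them has length at least $\sqrt{v/2}>R$. That interval accommodates at least $\sqrt{v/2}/(2R)$ disjoint slabs. One of these, $M$, has area at most $3R\sqrt v$.

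Both $A_-\cup M$ and $M\cup A_+$ have area at most $7v/8$. Put $T^*(v)=\sup\{T(A):\nu(A)\le v\}$. Lemma 3 with $k=1$ gives
$$T^*(v)\le2e^{3\lambda R\sqrt v}\,T^*(7v/8)\le e^{(3\lambda R+1/R)\sqrt v}\,T^*(7v/8),\qquad v>2R^2 .$$
By lemma 1, $T^*(2R^2)\le e^{2\lambda R^2}$. As $\sum_{i\ge0}(7/8)^{i/2}<16$, the first bound follows.

*Width.* Choose coordinates in which $K\subset\mathbb R\times[0,w]$, where $w=w(K)$. Cut $K$ into consecutive slabs, each of area at most $Rw$, and put $\epsilon=e^{-\lambda Rw}$. Let $T_J$ be the largest value of $T$ on a union of at most $J$ consecutive slabs. We first show that
$$T_J\le2J\epsilon^{-3}. \tag{2.2}$$

Let $A$ consist of $J$ slabs. Let $X=(X_1,\dots,X_J)$ and $Y=(Y_1,\dots,Y_J)$ be independent with law $\Pi_A^{\mathbf y}$, listed slab by slab. Set $H_0=X$, $H_{J+1}=Y$ and
$$H_i=(Y_1,\dots,Y_{i-1},\emptyset,X_{i+1},\dots,X_J),\qquad1\le i\le J.$$
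By lemma 2(i), the law of each $H_i$ is at most $\epsilon^{-2}\Pi_A^{\mathbf y}$.

Write $D_if(\mathbf s)$ for $f(\mathbf s)$ minus the value of $f$ after slab $i$ has been erased, with $D_0=D_{J+1}=0$. Then
$$f(H_i)-f(H_{i+1})=D_{i+1}f(H_i)-D_if(H_{i+1}),$$
so $f(X)-f(Y)$ is a sum of $2J$ such terms. The Cauchy–Schwarz inequality and lemma 1, applied conditionally in each slab, give
$$2\operatorname{Var}f\le4J\epsilon^{-2}\sum_iE(D_if(X))^2\le4J\epsilon^{-3}\mathcal E_A(f).$$
This proves (2.2).

Now let $J\ge9\epsilon^{-2}$ and $k=\lfloor\sqrt J/3\rfloor\ge\sqrt J/6$. The slabs with index in $[J/4+1,3J/4]$ contain $k$ disjoint groups of $2k-1$ consecutive slabs. Apply lemma 3 to each group and take the average. Since $(1-\epsilon)^k\le1/(1+\epsilon k)$,
$$T_J\le\Big(1+\frac1k\Big)\Big(1+\frac1{\epsilon k}\Big)T_{\lfloor3J/4\rfloor}\le\exp\Big[\frac{12}{\epsilon\sqrt J}\Big]T_{\lfloor3J/4\rfloor}.$$
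Iterate until $J<9\epsilon^{-2}$. The exponents add up to at most $4\sum_{i\ge0}(3/4)^{i/2}<30$. By (2.2), $T(K)\le18e^{30}\epsilon^{-5}$. □

## 3. METROPOLIS–HASTINGS ALGORITHMS

### 3.1 Review

The sampler of [13] is of the type introduced by Geyer and Møller [6]. In state $\mathbf s$ it makes one of the following proposals.

- With probability $p_b$, the birth of a segment drawn from a $\sigma$-density $b(\mathbf s,\cdot)$.
- With probability $p_d$, the death of a segment chosen with probabilities $d(\mathbf s,\cdot)$.
- With probabilities $p_c$, $p_\theta$, $p_k$, a *change*. A segment $\eta$ is chosen with probability $q(\mathbf s,\eta)$. Then the whole segment, its orientation or its midpoint is redrawn from a density $c$, $c_\theta$ or $c_k$ with respect to $\sigma$, $d\theta/\pi$ or $\nu$.

At $\mathbf s=\emptyset$, all proposals but births leave the state unchanged. Each proposal is accepted with the usual Hastings probability, so detailed balance holds pointwise for each type of move. In particular, one step deletes $\eta$ from $\mathbf s$ with probability
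$$\hat d(\mathbf s,\eta)=\min\Big\{p_d\,d(\mathbf s,\eta),\ \frac{p_b\,b(\mathbf s\setminus\{\eta\},\eta)}{\lambda^*(\eta;\mathbf s\setminus\{\eta\})}\Big\}. \tag{3.1}$$

Theorem 3 of [13], which builds on Geyer [5], yields (1.1) if $b$ and $d$ are positive and
$$u_n=\sup_{n(\mathbf s)=n,\ \eta}\frac{d(\mathbf s\cup\{\eta\},\eta)}{b(\mathbf s,\eta)}\to0 .$$

Quantitative results have since been obtained for the continuous-time birth-and-death process with a repulsive pair potential. Its spectral gap is bounded below uniformly in the window at low activity [2, 11]. The strongest thresholds we know of are those of Kuchukova, Vempala and Zhang [12] and of Göbel et al. [7], the latter based on [10]. For special potentials the threshold in [7, 10] is infinite. These results do not cover the Candy model, whose connection terms are neither repulsive nor pairwise.

For lattice systems, bounds of surface order at all temperatures are classical [1, 14, 16]. We know of no counterpart for point processes, and of no bound for the Candy sampler that holds at all parameter values and is subexponential in $\nu(K)$.

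We shall use the following conditions.

**(A)** For some $\kappa>0$, always $p_b\,b(\mathbf s,\eta)\ge\kappa/\nu(K)$ and $p_d\,d(\mathbf s,\eta)\ge\kappa/n(\mathbf s)$.

**(B)** The densities $c$, $c_\theta$, $c_k$ that are in use are bounded by some $B\ge1$.

Condition (A) implies $\kappa\le\min\{p_b,p_d\}$. It allows arbitrary tailor-made proposals, provided they are mixed with uniform ones. Both conditions hold in the simulations of [13], with $\kappa=0.12$ for the reference run.

### 3.2 The spectrum of the sampler

Assume (A). Put $\Lambda=\lceil\lambda\nu(K)\rceil$ and $T=T(K)\le e^\Lambda$. By (3.1) and (S), $\hat d(\mathbf s,\eta)\ge\kappa/\max\{n(\mathbf s),\Lambda\}$. For $f\in L^2(\Pi)$ define
$$a_n^2=E[f(X)^2;\,n(X)=n],\qquad e_n^2=\frac1nE\Big[\sum_{\eta\in X}(\nabla_\eta f)^2;\,n(X)=n\Big],$$
and $\mathcal D(f)=\sum_{n\ge1}\min\{n,\Lambda\}\,e_n^2$. By reversibility,
$$\langle f,(I-P)f\rangle\ge D(f):=E\sum_{\eta\in X}\hat d(X,\eta)(\nabla_\eta f)^2\ge\frac\kappa\Lambda\mathcal D(f). \tag{3.2}$$

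**Lemma 4.** *With $\vartheta=\kappa/(72T\Lambda)$, we have $D(f)\ge\vartheta\operatorname{Var}f$ for all $f\in L^2(\Pi)$.*

**Proof:** As $D$ is a bounded form, we may take $f$ bounded and centered. Write $f(X)=\nabla_\eta f+f(X\setminus\{\eta\})$, square, and average over $\eta\in X$. By (2.1) and (S),
$$a_n^2\le2e_n^2+\frac{2\Lambda}{n}a_{n-1}^2 .$$
For $n>4\Lambda$ the last coefficient is at most $1/2$. Iterating and summing, we obtain
$$\sum_{n\ge N}a_n^2\le2^{1+4\Lambda-N}a_{4\Lambda}^2+\frac4\Lambda\mathcal D(f),\qquad N>4\Lambda. \tag{3.3}$$

Take $N=10\Lambda$, let $S$ be the left hand side of (3.3), and put $g=f1\{n(\cdot)\le N\}$. By (2.1), $\mathcal E_K(g)\le10\mathcal D(f)+\Lambda a_N^2$. Hence
$$\operatorname{Var}f\le2\operatorname{Var}g+2S\le20T\mathcal D(f)+4T\Lambda S\le36T\mathcal D(f)+8\Lambda e^\Lambda2^{-6\Lambda}\operatorname{Var}f .$$
The last coefficient is less than $1/2$. So $\operatorname{Var}f\le72T\mathcal D(f)$, and (3.2) completes the proof. □

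Births and deaths reverse the parity of $n(\mathbf s)$, so we must also keep the spectrum away from $-1$.

**Lemma 5.** *For all $f\in L^2(\Pi)$, $\langle f,(I+P)f\rangle\ge\kappa^2\vartheta\|f\|^2/1600$.*

**Proof:** Let $\|f\|=1$, $x=\langle f,(I+P)f\rangle$ and $g(\mathbf s)=(-1)^{n(\mathbf s)}f(\mathbf s)$. We may assume $x\le\vartheta/16$. Let $r(\mathbf s)$ be the probability that a birth or death is proposed and the state does not change. For the stationary chain, $x=\frac12E(f(X_0)+f(X_1))^2$, so
$$x\ge D(g)+2E[rg^2].$$

Let $Q_n$ be the measure $\Pi(d\mathbf s)\,\hat d(\mathbf s,\eta)$ on pairs $(\mathbf s,\mathbf s'=\mathbf s\setminus\{\eta\})$ with $n(\mathbf s)=n$. Set $Q_0=0$ and $a_{-1}=0$. The integral $\int g(\mathbf s)^2dQ_n$ equals $p_da_n^2$ minus the contribution of unsuccessful deaths. By detailed balance, $\int g(\mathbf s')^2dQ_n$ equals $p_ba_{n-1}^2$ minus the contribution of unsuccessful births. These contributions add up, over all $n$, to $E[rg^2]$. By the Cauchy–Schwarz inequality,
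$$\sum_{n\ge0}|p_da_n^2-p_ba_{n-1}^2|\le E[rg^2]+\sum_n\int|g(\mathbf s)^2-g(\mathbf s')^2|\,dQ_n\le\frac x2+\sqrt{2x}\le2\sqrt x .$$
The left hand side is at least $\kappa a_j^2$ for every $j$. To see this, sum over $n\le j$ if $p_d\ge p_b$, and over $n>j$ otherwise.

By lemma 4, $\operatorname{Var}g\le1/16$, so $|Eg|\ge\sqrt{15}/4$. Also $\operatorname{Var}n(X)\le1/\vartheta$, since $D(n(\cdot))\le1$. The event $F=\{|n(X)-En(X)|\le2/\sqrt\vartheta\}$ therefore has probability at least $3/4$, and
$$\|g1_F\|\ge\frac{\sqrt{15}}4\cdot\frac{\sqrt3}2-\frac14>\frac12 .$$
At most $5/\sqrt\vartheta$ values of $n(X)$ occur on $F$, so $a_j^2\ge\sqrt\vartheta/20$ for some $j$. Thus $2\sqrt x\ge\kappa\sqrt\vartheta/20$. □

### 3.3 Convergence

**Theorem 1.** *Consider the Candy model with arbitrary parameters in a compact window $K$, and a sampler satisfying (A). There is a constant $C$, depending only on $\lambda$ and $R$, such that the following holds with*
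$$\omega=\frac{\kappa^3}{C\,(1+\nu(K))}\exp\Big[-C\min\big\{w(K),\sqrt{\nu(K)}\big\}\Big].$$

*(i) On the centered functions in $L^2(\Pi)$, the norm of $P$ is at most $1-\omega$. In particular,*
$$\|P^t(\emptyset,\cdot)-\Pi\|_{TV}\le e^{\beta\nu(K)/2}(1-\omega)^t .$$

*(ii) Suppose that (B) holds too. For every configuration $\mathbf s$, with $n=n(\mathbf s)$ and $H=(\lambda+B)(1+\nu(K)+n)^3$,*
$$\|P^t(\mathbf s,\cdot)-\Pi\|_{TV}\le\Big(\frac{Z\,n!}{p(\mathbf s)}\Big)^{1/2}\Big(\frac{2H}\omega\Big)^{3n}\Big(1-\frac\omega2\Big)^t. \tag{3.4}$$
*Moreover, (1.1) holds for every $\mathbf s$ with $\rho=1-\omega/40$ and a $\Pi$-integrable function $c$.*

**Proof:** By proposition 1, we can choose $C$ such that $\omega\le\kappa^2\vartheta/1600$. As $P$ is self-adjoint, lemmata 4 and 5 give the norm bound. The second claim in (i) follows because $\emptyset$ is an atom of mass at least $e^{-\beta\nu(K)}$.

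For (ii), the difficulty is that $\mathbf s$ is not an atom of $\Pi$. We enlarge the reference measure so that it becomes one.

*Step 1: pinned coordinates.* Add to the three factors of $\sigma$ a unit atom at each midpoint, length and orientation that occurs in $\mathbf s$. Call these values *pinned*. The product $\tilde\sigma$ of the enlarged factors has mass at most $\Theta=(1+\nu(K)+n)^3$. Put $\tilde\Pi=Z^{-1}p\,\mathcal L_{\tilde\sigma}$, and let $\Omega_j$ be the set of configurations with exactly $j$ pinned coordinates, counted over all segments. Then $\tilde\Pi$ equals $\Pi$ on $\Omega_0$, and $\mathbf s\in\Omega_{3n}$. By the definition of $\tilde\Pi$ and (S),
$$\tilde\Pi(\{\mathbf s\})\ge\frac{p(\mathbf s)}{Z\,n!},\qquad\tilde\Pi\Big(\bigcup_{j\le3n}\Omega_j\Big)\le\sum_{j\le3n}\frac{(\lambda\Theta)^j}{j!}\le H^{3n}. \tag{3.5}$$

A newly drawn coordinate is almost surely unpinned. Hence $P=P_0+P_1$, where $P_0$ preserves $j$ and $P_1$ lowers it. Apart from rejections, $P_0$ consists of the moves that create, delete or redraw unpinned coordinates only. By pointwise detailed balance, $P_0$ is symmetric with respect to $\tilde\Pi$.

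*Step 2: the kernel $P_1$.* We claim that $\tilde\Pi P_1\le H\tilde\Pi$. By (2.1) for $\tilde\Pi$ and (S), deaths contribute at most $\lambda\Theta\tilde\Pi$. For a change of $\eta\in\mathbf x$ into $\zeta\in\mathbf x'$, accepted with probability $\alpha$, the Hastings rule gives
$$p(\mathbf x)\,q(\mathbf x,\eta)\,c(\mathbf x,\eta,\zeta)\,\alpha\le B\,p(\mathbf x')\,q(\mathbf x',\zeta).$$
The same holds for $c_\theta$ and $c_k$. Integrate out the discarded coordinates, whose reference measure has mass at most $\Theta$, and use $\sum_\zeta q(\mathbf x',\zeta)=1$. It follows that changes contribute at most $B\Theta\tilde\Pi$, which proves the claim. Since $(P_1\varphi)^2\le P_1(\varphi^2)$, the norm of $P_1$ on $L^2(\tilde\Pi)$ is at most $\sqrt H$.

*Step 3: the kernel $P_0$ on $\Omega_j$, $j\ge1$.* Let $\varphi\in L^2(\tilde\Pi)$ vanish off $\Omega_j$. Define $a_i$, $e_i$ and $\mathcal D(\varphi)$ as in section 3.2, but integrating over $\Omega_j$ with respect to $\tilde\Pi$. The death of a segment with a pinned coordinate kills the $P_0$-chain, and for such a segment $\nabla_\eta\varphi=\varphi$. This has three consequences.

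- As in (3.2), $\langle\varphi,(I-P_0)\varphi\rangle\ge\kappa\mathcal D(\varphi)/\Lambda$.
- Inequality (3.3) still holds, since only wholly unpinned $\eta$ contribute to $\sum_\eta\varphi(\mathbf x\setminus\{\eta\})^2$.
- We have $a_0=0$ and $a_i^2\le ie_i^2$, so $\sum_{i\le4\Lambda}a_i^2\le4\mathcal D(\varphi)$.

With $N=4\Lambda+1$ in (3.3), we get $\|\varphi\|^2\le12\mathcal D(\varphi)$. As the kernel $P_0$ is non-negative, $|\langle\varphi,P_0\varphi\rangle|\le\langle|\varphi|,P_0|\varphi|\rangle$. Hence its norm on $\Omega_j$ is at most $1-\kappa/(12\Lambda)\le1-\omega$.

*Step 4: expansion.* Let $\mathcal H$ be the space of $\tilde\Pi$-square integrable functions on $\bigcup_{j\le3n}\Omega_j$ whose integral over $\Omega_0$ is zero. Both $P_0$ and $P_1$ preserve $\mathcal H$. By (i) and step 3, $\|P_0\|_{\mathcal H}\le1-\omega$. Any product with more than $3n$ factors $P_1$ vanishes on $\mathcal H$. Therefore
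$$\|P^t\|_{\mathcal H}\le\sum_{j\le3n}\binom tjH^{j/2}(1-\omega)^{t-j}\le\Big(\frac{2\sqrt H}\omega\Big)^{3n}\Big(1-\frac\omega2\Big)^t .$$
Apply this to $\varphi=1_F-\Pi(F)$ and evaluate at the atom $\mathbf s$. With (3.5), this gives (3.4).

Finally, the left hand side of (3.4) is at most $1$, so it is also bounded by the twentieth root of the right hand side. This yields (1.1) with $\rho=1-\omega/40$ and $c(\mathbf s)\le C_1^{n+1}n^{n/2}p(\mathbf s)^{-1/40}$, where $C_1$ does not depend on $\mathbf s$. As $p(\mathbf s)\le\beta^n$, the function $c$ is $\Pi$-integrable. □

### 3.4 Discussion

In a square of side $L$, theorem 1 bounds the relaxation time by $e^{O(L)}$, against the scale $e^{cL^2}$ of visits to the empty configuration. The bound is linear in the area for windows of bounded width, and polynomial for windows of logarithmic width.

The hypotheses of theorem 1 neither contain those of [13, Theorem 3] nor are contained in them. We do not need $u_n\to0$, but we do need (A), and (B) for general initial states. Proposition 2(ii) below shows that (A) cannot be replaced by the condition on $u_n$.

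Apart from positivity, the proofs use only (S), (M) and $p(\mathbf s)\le\beta^{n(\mathbf s)}$, and (S) gives the last of these with $\lambda$ in place of $\beta$. So theorem 1 extends to every locally stable segment process of finite range with a positive density.

## 4. EXAMPLES

Put $\operatorname{gap}(P)=\inf_f\langle f,(I-P)f\rangle/\operatorname{Var}f$. If (1.1) holds, then $\langle f,P^{2t}f\rangle=O(\rho^{2t})$ for bounded centered $f$. Jensen's inequality for the spectral measure then gives
$$1-\rho\le\operatorname{gap}(P).$$
Upper bounds on the gap thus limit every possible rate in (1.1).

### 4.1 The factor $\nu(K)$ and the role of condition (A)

**Proposition 2.** *For all model parameters there are $c,C>0$ such that, whenever $\nu(K)\ge1$:*

*(i) every sampler of section 3.1 has $\operatorname{gap}(P)\le C/\nu(K)$;*

*(ii) some birth and death sampler with positive proposals and $u_n\le2\nu(K)/n$ has $\operatorname{gap}(P)\le Ce^{-c\nu(K)}$.*

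**Proof:** Let $J=\lfloor\nu(K)\rfloor$. Take disjoint sets $A_1,\dots,A_J\subseteq K$ of unit area, with $A_1$ the leftmost part of $K$. Let $f_i$ indicate that $A_i$ is vacant.

If $N$ midpoints of $\mathbf s$ lie within $R$ of that of $\eta$, then $\lambda^*(\eta;\mathbf s)\ge\beta e^{-1}(\gamma_1\gamma_2\gamma_3\gamma_4)^{1+N}$. Conditionally on the vacancy of any set, $EN\le\lambda\pi R^2$. Put $c_0=\beta e^{-1}(\gamma_1\gamma_2\gamma_3\gamma_4)^{1+\lambda\pi R^2}$. For $A$ disjoint from $A_i$, (2.1) and Jensen's inequality give
$$\Pi\big(X_A=\emptyset,\ n(X_{A_i})=1\big)\ge c_0\,\Pi\big(X_{A\cup A_i}=\emptyset\big).$$
Hence $\operatorname{Var}f_i\ge c_0e^{-2\lambda}$ and $1/Z=\Pi(\{\emptyset\})\le(1+c_0)^{-J}$.

One step alters at most two of the $f_i$, so $\sum_i\langle f_i,(I-P)f_i\rangle\le1$. This proves (i).

For (ii), let births be uniform. Choose the segment to be deleted uniformly from all segments with probability $1/Z$, and otherwise uniformly from the $\lceil n(\mathbf s)/2\rceil$ rightmost ones. The second rule can make $A_1$ vacant only if $n(\mathbf s)=1$. So
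$$\langle f_1,(I-P)f_1\rangle\le\frac1Z+\Pi(n(X)=1)\le\frac{1+\beta\nu(K)}Z. \qquad\square$$

### 4.2 The exponent

**Theorem 2.** *Fix $l_{\min},l_{\max},r_c,\tau_{\max},\gamma_1,\gamma_2,\gamma_4$. There are $\epsilon_0,\beta_0>0$ with the following property. If $\gamma_3+\delta_{\min}\le\epsilon_0$ and $\beta\ge\beta_0$, then there are compact windows $K_m$, with $\sqrt{\nu(K_m)}$ and $w(K_m)$ both of order $m$, on which every sampler of section 3.1 satisfies*
$$\operatorname{gap}(P)\le Cm^2\,2^{-m/4}$$
*for all large $m$. Here $C$ is an absolute constant.*

The proof adapts Dobrushin's shift argument for the hard-core lattice gas [4]. Contour arguments for slow mixing on lattices appear in [3, 18]. The parity argument in step 2 is in the spirit of [19].

**Proof:** *Step 1: the window.* Let $M=200m$ and $V=\mathbb Z_M\times\{1,\dots,m\}$, with the maximum distance. Nearest neighbors in $V$ are called *adjacent*, and sites at distance one are called *$*$-adjacent*. A *row* is a set $\mathbb Z_M\times\{j\}$, and edges within a row are *horizontal*.

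Put $\ell=0.45\,l_{\min}$, and place site $(i,j)$ at radius $(M/2\pi+j)\ell$ and angle $2\pi i/M$. Adjacent sites are then at most $1.04\ell$ apart, and all other pairs at least $1.4\ell$ apart. Sites at lattice distance $D$ are at least $2\ell D/\pi$ apart.

Let $K_m$ be the union of equal closed discs centered at the sites, each of mass $z$ under $\beta h\,d\sigma$. The constant $z\ge1$ is chosen in step 5, independently of $\beta$, $\gamma_3$ and $\delta_{\min}$. We take $\epsilon_0=1/(2z^2)$, and $\beta_0$ so large that the discs have radius at most $l_{\min}/100$. Then $\nu(K_m)$ is proportional to $m^2$, $w(K_m)$ is of order $m$, and:

- midpoints at the same or at adjacent sites are within $l_{\min}/2$ of each other;
- all other midpoints are more than $0.6\,l_{\min}$ apart;
- for an integer $r\ge1$ depending only on $l_{\max}/l_{\min}$, midpoints at sites more than $r$ apart are more than $R$ apart.

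The rotation $U$ through $2\pi/M$ preserves $K_m$ and $\Pi$. It maps site $(i,j)$ to $(i+1,j)$.

Let $N_v$ be the number of segments at site $v$. Let $\xi^+$ be the indicator of the even sites ($i+j$ even), and $\xi^-=1-\xi^+$. Call $v$ *good with sign $\pm$* if $N=\xi^\pm$ at all sites within distance $2r$ of $v$, and *bad* otherwise. Good sites that are $*$-adjacent have the same sign. Call a $*$-component of bad sites *large* if its diameter exceeds $m/4$, and *small* otherwise. Let $\Gamma$ be the union of the large components, and put $\Delta=(4r+1)^2$.

*Step 2: the two sides of $\Gamma$.* Suppose $\Gamma\ne\emptyset$. We construct a partition $V\setminus\Gamma=V_+\cup V_-$ such that
$$V_+\text{ and }V_-\text{ are not }*\text{-adjacent, and }N=\xi^\pm\text{ on the sites of }V_\pm\text{ within }2r\text{ of }\Gamma. \tag{4.1}$$

Let $\chi$ be the sign on good sites and $+1$ on bad sites. For a small component $G$, let $E_G$ be the set of edges that meet $G$ and across which $\chi$ changes. A unit square meets at most one component, so it contains an even number of edges of $E_G$. A row that avoids the bounding box of $G$ contains none. The unit squares and one row generate the cycle space of $V$, so $E_G$ is the edge boundary of a set $W_G$. The complement of the bounding box is connected and contains no edge of $E_G$, so we may take $W_G$ inside the box.

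A large component together with its $*$-neighbors forms a connected set that misses $G$ and does not fit in the box. This set is therefore disjoint from $W_G$. Now flip $\chi$ on each $W_G$ in turn. The resulting $\chi'$ changes only across edges meeting $\Gamma$, and it equals $\chi$ on the $*$-neighbors of $\Gamma$. Put $V_\pm=\{v\notin\Gamma:\chi'(v)=\pm1\}$.

These two sets are not adjacent. If they contained diagonal neighbors, then both common neighbors would lie in $\Gamma$. The two sites would then be good with opposite signs, which is impossible. Finally, follow a shortest $*$-path from $v\in V_\pm$ to $\Gamma$. Its last site outside $\Gamma$ lies in $V_\pm$ and is good, so it has sign $\pm$. This proves (4.1).

*Step 3: repairing a configuration.* Fix $(\Gamma,V_+,V_-)$, let $g=|\Gamma|$, and let $F$ be the event that this triple occurs. Split $\mathbf s\in F$ into $\mathbf s_+$, $\mathbf s_-$ and $\mathbf s_\Gamma$ according to sites. The sets $V_+$ and $UV_-$ are disjoint, so $\Gamma'=V\setminus(V_+\cup UV_-)$ has $g$ sites. Let $k'$ of them be even, and let $\mathbf t$ consist of one arbitrary segment at each of these.

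Form $\mathbf s_+\cup U\mathbf s_-\cup\mathbf t$. Call a segment *close* if it belongs to $\mathbf t$ or comes from a site within $r$ of $\Gamma$. Shorten all close segments by the map
$$l\mapsto l_{\min}+\iota(l-l_{\min}),\qquad\iota=\frac{l_{\min}}{5l_{\max}},$$
and call the result $\mathbf s'$. By (4.1), the close segments occupy distinct even sites. Their new lengths are at most $1.2\,l_{\min}$, so no two of them are $\sim_r$-neighbors. Every other segment has its $r$-neighborhood inside its own part, $V_+$ or $UV_-$, and shortening creates no $\sim_r$-pairs. Hence
$$n_r(\mathbf s')\le n_r(\mathbf s_+)+n_r(\mathbf s_-)\le n_r(\mathbf s)-n_r(\mathbf s_\Gamma).$$

A segment that comes from a site farther than $2r$ from $\Gamma$ keeps its connection status and its $n_o$-partners. By (4.1), there are at most $\Delta g$ other segments in $\mathbf s'$. So each of $n_f,n_s,n_o$ increases by at most $\Delta^2g$. With $W=\gamma_1^{n_f}\gamma_2^{n_s}\gamma_3^{n_r}\gamma_4^{n_o}$, this gives
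$$W(\mathbf s)\le(\gamma_1\gamma_2\gamma_4)^{-\Delta^2g}\,\gamma_3^{n_r(\mathbf s_\Gamma)}\,W(\mathbf s'). \tag{4.2}$$

*Step 4: the weight of $\mathbf s_\Gamma$.* Choose, by a fixed rule, a maximal set $I$ of pairwise non-adjacent occupied sites in $\Gamma$, and let $k=|I|$. Designate one segment at each site of $I$ as its *leader*. Call the remaining $j$ segments of $\mathbf s_\Gamma$ *excess* segments. Let $N^I$ equal $1_I$ on $\Gamma$ and $N$ elsewhere.

Give a horizontal edge $uv$ the *deficiency* $1-N_u-N_v$. For any occupation numbers, the deficiencies add up to $|V|-2\sum_vN_v$. We compare $N^I$ with the occupation numbers of $\mathbf s'$. Edges within $V_+$ or $V_-$ correspond to edges within $V_+$ or $UV_-$ of the same deficiency. By (4.1), all other edges have deficiency $0$ for $\mathbf s'$. Under $N^I$, an edge meeting $\Gamma$ has deficiency $0$ or $1$, because $I$ contains no adjacent sites and the neighbors of $\Gamma$ are good. Thus exactly $2(k'-k)$ horizontal edges meeting $\Gamma$ are empty under $N^I$. In particular, $k\le k'$.

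Within distance $2r$ of any $v\in\Gamma$ there is a *defect*: a multiply occupied site, two adjacent occupied sites, or an empty horizontal edge. Otherwise $v$ would be good. The sites within $2r$ of the whole defect form a box of bad sites that contains both $v$ and the defect. So the defect lies in $\Gamma$. A defect of either of the first two kinds involves an excess segment. Consequently,
$$g\le\Delta\big(j+2(k'-k)\big). \tag{4.3}$$

Let $\mathcal L=\mathcal L_{\beta h\sigma}$, so that $\Pi=Z^{-1}W\mathcal L$. Each excess segment has a leader at the same or an adjacent site. The two are $\sim_r$-neighbors unless the orientation of the excess segment lies in a set of normalized measure at most $2\delta_{\min}/\pi$. Integrating over this orientation thus yields a factor at most $\gamma_3+2\delta_{\min}/\pi\le\epsilon_0$. For given occupation numbers on $\Gamma$, (4.3) now gives
$$\int\gamma_3^{n_r(\mathbf s_\Gamma)}d\mathcal L\le z^k(z\epsilon_0)^j=z^{k-j}2^{-j}\le z^{k'-g/(2\Delta)}\,2^{-j}.$$
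There are at most $2^g$ choices of $I$, and the sum of $2^{-j}$ over all vectors of excess numbers is $2^g$. For fixed $\mathbf s_\pm$, the integral over all $\mathbf s_\Gamma$ compatible with $F$ is therefore at most $4^gz^{k'-g/(2\Delta)}$.

*Step 5: the Peierls bound.* Integrate (4.2) over $\mathbf s\in F$ and over $\mathbf t$, whose total mass is $z^{k'}$. The map $(\mathbf s_+,\mathbf s_-,\mathbf t)\mapsto\mathbf s'$ is injective. The rotation preserves $\mathcal L$. As $e^{-1}\le h\le1$, each of the at most $\Delta g$ shortenings costs a factor at most $e/\iota$ in the change of variables. Hence
$$\Pi(F)\le\Big[4(\gamma_1\gamma_2\gamma_4)^{-\Delta^2}(e/\iota)^\Delta z^{-1/(2\Delta)}\Big]^g .$$
Choose $z$ such that the bracket is at most $2^{-11}$.

Given $\Gamma$, the partition is determined by the signs of the at most $4g$ sites adjacent to $\Gamma$. A given site lies in at most $64^i$ $*$-connected sets of size $i$, and a large component has more than $m/4$ sites. Since $16\cdot64\cdot2^{-11}=1/2$,
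$$\varepsilon_m:=\Pi(\Gamma\ne\emptyset)\le\exp\Big[|V|\sum_{i>m/4}2^{-i}\Big]-1=O(m^22^{-m/4}).$$

*Step 6: the bottleneck.* A *circuit* is a closed nearest-neighbor path winding around the cylinder $V$. A *crossing* is a nearest-neighbor path from row $1$ to row $m$. Every circuit meets every crossing. By planar duality [9], the complement of a set of sites contains both a circuit and a crossing, unless the set contains a $*$-crossing or a $*$-circuit.

Put $\Phi=\pm1$ if the good sites of sign $\pm$ contain both a circuit and a crossing, and $\Phi=0$ otherwise. The two signs exclude each other and are exchanged by $U$, so $E\Phi=0$.

Suppose that $\Gamma=\emptyset$ for $\mathbf s$, and let $\mathbf x$ be reached from $\mathbf s$ in one step. The occupation numbers change at no more than two sites. The sites that are bad for $\mathbf s$, together with those within $2r$ of these two, form $*$-components of diameter at most $3m/4+8r+4$. For large $m$ this is less than $m-1$. So some circuit and some crossing avoid all these sites, and they are good with a common sign for both $\mathbf s$ and $\mathbf x$. Thus $\Phi(\mathbf x)=\Phi(\mathbf s)\ne0$.

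It follows that $\operatorname{Var}\Phi\ge1-\varepsilon_m$ and $\langle\Phi,(I-P)\Phi\rangle\le2\varepsilon_m$, which completes the proof. □

## 5. CONCLUSION

For samplers satisfying (A), we have bounded the relaxation time by a function that is exponential only in the square root of the area, at all parameter values. Under (B), the same order governs geometric ergodicity from every initial state.

Two sharpness statements follow, both for fixed $\kappa$. For windows of bounded width and area at least one, the relaxation time is of exact order $\nu(K)$ at all parameter values. For the parameters of theorem 2, the worst relaxation time over windows of area at most $v$ is $\exp(\Theta(\sqrt v))$ as $v\to\infty$.

The windows in theorem 2 are specially constructed, and we have not shown that the exponent is attained on squares. The constant $C$ in theorem 1 grows with the local stability bound $\lambda$, which is very large when $\gamma_1$ and $\gamma_2$ are small. The results therefore describe the dependence on the window, and do not provide practical run lengths.
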